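\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}

\title{Learning Generative Models without Nondegeneracy:\\ Minimax Rates in Wasserstein Distances of Every Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax exponent for learning the law of $g(Z)$ in the $p$-Wasserstein distance, where $Z$ is a standard Gaussian vector in $\R^d$ and $g$ is an unknown generator of H\"older smoothness $\beta\geq1$. We assume nothing about the injectivity or rank of $g$, or about the existence of a density. For $d\geq3$ and every $1\leq p<\infty$, the rate is $\max\{n^{-\beta/(2\beta+d-2)},n^{-1/p}\}$. This holds up to logarithmic factors, except at the value of $p$ where the two terms agree, where it holds up to $n^{o(1)}$. For a uniform latent variable, the first term alone is the rate whenever $p<2d/(d-2)+d/\beta$. Optimal rates in this generality were previously available for $p=1$, but not for $p=2$. The upper bounds apply to any Lipschitz class of generators with the same metric entropy. They come from an elimination procedure in which the bounded part of each critic is estimated from data and the remainder is controlled by a short-range coupling.
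\end{abstract}

\section{Introduction}

A generative model represents a probability distribution as the image of a simple latent variable under a learned map. This representation underlies adversarial networks \cite{GAN} and variational autoencoders \cite{VAE}, and it can describe data concentrated on sets of low or varying dimension. In this work we ask how accurately such a model can be learned. We observe
\begin{align}\label{eq:model}
X_i=g(Z_i)\in\R^D\,,\qquad Z_1,\dots,Z_n\ \text{i.i.d.\ with law }\lambda\,,
\end{align}
where the $Z_i$ are hidden, and we write $P_g$ for the law of $X_i$. The latent law $\lambda$ is either the standard Gaussian $\gamma$ on $\R^d$ or the uniform law $U$ on $[0,1]^d$. The quantity of interest is the minimax risk
\begin{align}\label{eq:risk}
\mathcal R^\lambda_{n,p}\equiv\inf_{\widehat P}\ \sup_{g\in\mathcal H^\beta_L}E\big[W_p(\widehat P,P_g)\big]\,,
\end{align}
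where $\mathcal H_L^\beta$ is a H\"older ball and $W_p$ is the Wasserstein distance of order $p$. The generator may fold, collapse directions, or cross itself. Thus $P_g$ may have atoms, its support need not be a manifold, and nearby generators may have mutually singular laws. We will show that, for $D\geq d\geq3$ and all $1\le p<\infty$,
\begin{align}\label{eq:main_intro}
\mathcal R^\gamma_{n,p}=n^{-\min\left\{\frac{\beta}{2\beta+d-2},\,\frac1p\right\}+o(1)}\,.
\end{align}

Sharp Wasserstein rates for smooth models have been obtained in two ways. Neither applies to \eqref{eq:risk} when $p>1$.
\begin{enumerate}[a)]
\item \emph{Duality}: The distance $W_1$ is the largest difference of expectations over $1$-Lipschitz test functions, or critics. Estimating it reduces to estimating means, and singular laws cause no difficulty. For $p>1$, the distance $W_p$ is not an integral probability metric (IPM). The general comparison $W_p\lesssim W_1^{1/p}$ on bounded sets divides the exponent by $p$.
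\item \emph{Linearization}: If a density is bounded below on a regular domain, then $W_p$ is controlled by a negative Sobolev or Besov norm. Without such a lower bound, this control fails, and rates can actually deteriorate. For example, very smooth densities that are allowed to vanish cannot be learned in $W_2$ faster than $n^{-1/4}$ \cite[Theorems 5 and 9]{NWB}.
\end{enumerate}

The first method has been applied to \eqref{eq:model} with compactly supported latent variables. Schreuder, Brunel and Dalalyan \cite{SBD} obtained the rate $n^{-1/d}$ in $W_1$. Chae \cite{Chae} proved the upper bound $n^{-\beta/(2\beta+d)}$ and the lower bound $n^{-\beta/(2\beta+d-2)}$. The closest result to ours is that of St\'ephanovitch, Aamari and Levrard \cite[Theorem 4.1]{SAL}. They attained the latter rate, up to logarithms, in $W_1$ for arbitrary smooth generators on the torus, and they also treated smoother H\"older IPMs. See \cite{TY} for IPM rates on submanifolds. The second method gives optimal $W_p$ rates for densities bounded below on a cube \cite{NWB} or on a closed manifold \cite{Divol}. Recent $W_p$ and $W_2$ results for conditional generation and flow matching \cite{PMK,FM} also use density lower bounds. To our knowledge, the best upper bound on $\mathcal R^U_{n,2}$ that follows from earlier work is the smaller of $n^{-1/d}$ and the square root of the $W_1$ rate. For $d=6$ and $\beta=2$ this is $n^{-1/6}$, whereas the true rate is $n^{-1/4}$.

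Our contributions are the following.
\begin{enumerate}
\item We prove \eqref{eq:main_intro}, which exhibits a transition at $p=2+(d-2)/\beta$ (Part 1 of Theorem \ref{thm:holder}). In particular, learning in $W_2$ is no harder than learning in $W_1$, up to logarithms, however degenerate the generator is.
\item For a uniform latent variable, we show that the $W_1$ rate persists over the larger range $p<2d/(d-2)+d/\beta$ (Part 2 of Theorem \ref{thm:holder}). The choice of latent law can therefore change the minimax exponent.
\item We derive both upper bounds from a result for arbitrary classes of Lipschitz generators. It depends on the class, and on the ambient dimension, only through metric entropy (Theorem \ref{thm:entropy}).
\item The main tool is a test that halves the $W_p$ diameter of a set of candidate laws, and that becomes cheaper when the candidates are close in $W_\infty$ (Theorem \ref{thm:halving}).
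\end{enumerate}

Several ingredients have precedents. Estimation by tests between representatives goes back to Birg\'e \cite{Birge} and Yatracos \cite{Yatracos}, and pairwise $W_1$ potentials serve as critics in \cite{Chae,SAL}. Our critics are Hopf--Lax transforms, a standard device in transport inequalities \cite{BGL}. Truncating the links of a chain at different heights is classical \cite{Ossiander}, and Bartl and Mendelson \cite{BM} estimate each link separately. Aggregation along a hierarchy of covers appears in online prediction \cite{CBL}. What we add is the use of a $W_\infty$ coupling to control the truncated parts, together with an order of elimination that makes such a coupling available at every step.

The paper proceeds as follows. Section \ref{sec:main} states the rates. Section \ref{sec:halving} introduces the critics and the halving test, and Section \ref{sec:estimator} builds the estimator from that test. Section \ref{sec:concl} records what remains open. The longer proofs are in the appendices.

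\section{Minimax Rates for Generative Models}\label{sec:main}
We first fix notation and list the published results that we use. The main theorems follow in Section \ref{sec:theorems}.

\subsection{Notation}\label{sec:notation}
We write $\mathcal Z$ for the support of $\lambda$, $|\cdot|$ for the Euclidean norm, and $E_P[f]$ for $\int f\,dP$. For $1\leq p\leq\infty$, $W_p(P,P')$ is the minimum of $\|X-X'\|_{L^p}$ over couplings $X\sim P$, $X'\sim P'$. For a set $\mathcal C$ of generators we let
\[
\diam_p\mathcal C\equiv\sup_{g,g'\in\mathcal C}W_p(P_g,P_{g'})\,,
\]
with value $0$ for the empty set. Using the same latent variable for both laws shows that
\begin{align}\label{eq:sup}
W_p(P_g,P_{g'})\leq W_\infty(P_g,P_{g'})\leq\|g-g'\|_\infty\,.
\end{align}

Let $\beta\geq1$, $L>0$ and $k=\lceil\beta\rceil-1$. The class $\mathcal H^\beta_L$ consists of the $L$-Lipschitz, $k$ times differentiable maps $g:\mathcal Z\to\R^D$ such that $|g(0)|\leq L$, the partial derivatives of orders $1,\dots,k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-H\"older with constant $L$.

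Throughout, $\ell\equiv\log n$, $q\equiv p/(p-1)$, and $\Omega\equiv\{x\in\R^D:|x|\leq1/2\}$. The letters $C,c$ denote positive constants whose values may change between lines. Table \ref{tab:notation} lists the remaining recurring symbols.

\begin{table}[ht]
\centering
\caption{Recurring symbols.}\label{tab:notation}
\begin{tabular}{|c|l|l|}
\hline
Symbol & Meaning & Defined in\\ \hline\hline
$A$, $\kappa$ & Entropy constant and entropy exponent & Definition \ref{def:regular}\\
$\zeta$, $p_c$, $p_*$ & Dimension factor and critical orders & Eq.\,\eqref{eq:exponents}\\
$\Lambda_n$ & Subpolynomial factor & Eq.\,\eqref{eq:Lambda}\\
$u$, $R$ & Critic and its displacement function & Lemma \ref{lemma:critic}\\
$\theta$, $s$ & Admissible exponent and its integrability index & Definition \ref{def:theta}\\ \hline
\end{tabular}
\end{table}

\subsection{Background}\label{sec:background}
We use the following results without proof.
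\begin{enumerate}[(F1)]
\item \emph{Kantorovich duality} \cite[Theorem 5.10]{Villani}. For probability measures $Q,Q'$ on $\Omega$ there are continuous $\varphi,\psi:\Omega\to\R$ with $\varphi(x)-\psi(y)\leq|x-y|^p$ for all $x,y$, and $E_Q[\varphi]-E_{Q'}[\psi]=W_p^p(Q,Q')$.

\item \emph{Bernstein's inequality} \cite[Section 2.8]{BLM}. Let $\widehat P$ be the empirical law of $N$ independent samples from $P$. If $|f|\leq\tau$ and $E_P[f^2]\leq\sigma^2$ then, with probability at least $1-2e^{-x}$,
\[
|E_{\widehat P}[f]-E_P[f]|\leq\sigma\sqrt{2x/N}+\tau x/N\,.
\]

\item \emph{Poincar\'e inequalities}. For Lipschitz $f$ and $1\leq q<\infty$, we have $\|f-E_\gamma[f]\|_{L^q(\gamma)}\leq C\|\nabla f\|_{L^q(\gamma)}$ \cite{Pisier}. The classical analogue for the uniform law on a cube of side $h$ holds with constant $Ch$.

\item \emph{Entropy bounds}. For $0<h\leq1$, the unit ball of the H\"older space of order $\beta$ on $[0,1]^d$ is covered by $\exp(Ch^{-d/\beta})$ sup-norm balls of radius $h$ \cite[Theorem 2.7.1]{VW}. If $1\le q\le s<\infty$ and $1/s>1/q-1/d$, then the unit ball of the Sobolev space $W^{1,q}((0,1)^d)$ is covered by $\exp(Ch^{-d})$ balls of radius $h$ in $L^s$ \cite{BS}.

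\item \emph{Minimax matching} \cite{SY}, \cite[Theorem 1.1]{GTS}. Let $d\geq3$ and let $\widehat U$ be the empirical law of $N$ independent samples from $U$. Then $W_\infty(\widehat U,U)\leq C(\log N/N)^{1/d}$ with probability at least $1-CN^{-3}$.

\item \emph{Fano's method with the Varshamov--Gilbert bound} \cite[Theorem 2.5 and Lemma 2.9]{Tsybakov}. Let $m\geq8$ and let $P_\omega$, $\omega\in\{0,1\}^m$, be laws with $n\,\mathrm{KL}(P_\omega\|P_0)\leq m/200$. Suppose $W_1(P_\omega,P_{\omega'})\geq\delta$ whenever $\omega$ and $\omega'$ differ in at least $m/8$ coordinates. Then every estimator based on $n$ samples has expected $W_1$ error at least $c\delta$ under some $P_\omega$.
\end{enumerate}

\subsection{Rates under Entropy and Smoothness Conditions}\label{sec:theorems}
Smoothness enters the upper bounds only through the following condition.

\begin{definition}\label{def:regular}
Let $A\geq1$ and $0<\kappa\leq d$. A nonempty class $\mathcal G$ of $1$-Lipschitz maps $\mathcal Z\to\Omega$ is {\bf $(A,\kappa)$-regular} if, for every $r\in(0,1]$, it can be partitioned into at most $\exp(Ar^{-\kappa})$ sets of sup-norm diameter at most $r$.
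\end{definition}

We associate to $\kappa$ the numbers
\begin{align}\label{eq:exponents}
\zeta\equiv\max\{1-2/d,0\}\,,\qquad p_c\equiv2+\kappa\zeta\,,\qquad p_*\equiv\frac{p_c}{\zeta}=\frac{2d}{d-2}+\kappa\quad(d\geq3)\,,
\end{align}
and the factor
\begin{align}\label{eq:Lambda}
\Lambda_n\equiv\begin{cases}\ell^{C},&\max\{p,2\}\neq p_c\,,\\ \exp(C\sqrt{\ell}\,),&\max\{p,2\}=p_c\,.\end{cases}
\end{align}
We always have $\kappa\leq p_c$. If $d\geq3$ then $2<p_c<p_*$.

\begin{theorem}\label{thm:entropy}
Let $\mathcal G$ be $(A,\kappa)$-regular, $1\leq p<\infty$ and $n\geq n_0$. There is an estimator $\widehat g\in\mathcal G$ such that, for each $g\in\mathcal G$ in \eqref{eq:model}, the following holds with probability at least $1-1/n$.
\begin{enumerate}
\item If $\lambda=\gamma$ then
\[
W_p(P_{\widehat g},P_g)\leq\Lambda_n\,(A/n)^{1/\max\{p,p_c\}}\,.
\]
\item If $\lambda=U$, $d\geq3$ and $p<p_*$ then
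\[
W_p(P_{\widehat g},P_g)\leq\ell^C(A/n)^{1/p_c}\,.
\]
\end{enumerate}
The constants $n_0$ and $C$ depend only on $d$, $p$ and $\kappa$.
\end{theorem}

The proof is in Section \ref{sec:estimator}. H\"older generators correspond to $\kappa=d/\beta$, and they show that these exponents cannot be improved.

\begin{theorem}[Minimax Rates]\label{thm:holder}
Let $D\geq d\geq1$, $\beta\geq1$, $L>0$ and $1\leq p<\infty$. Set $\kappa=d/\beta$, so that
\[
\frac1{p_c}=\min\left\{\frac12,\frac{\beta}{2\beta+d-2}\right\}\,.
\]
The following hold for all large $n$, with constants depending only on $d,D,\beta,L,p$.
\begin{enumerate}
\item Gaussian Latent Variable:
\[
c\left(n^{-1/p_c}+\ell^{-\beta/2}n^{-1/p}\right)\leq\mathcal R^\gamma_{n,p}\leq\Lambda_n\left(n^{-1/p_c}+n^{-1/p}\right)\,.
\]
\item Uniform Latent Variable: If $d\geq3$ and $p<\frac{2d}{d-2}+\frac d\beta$ then
\[
c\,n^{-\beta/(2\beta+d-2)}\leq\mathcal R^U_{n,p}\leq\ell^Cn^{-\beta/(2\beta+d-2)}\,.
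\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:holder}. Table \ref{tab:related} compares the result with earlier rates.

\begin{remark}
The assumption $D\geq d$ is needed only for the lower bounds. A generator on the torus is also a generator on the cube, so the upper bound in Part 2 covers the general model of \cite{SAL}.
\end{remark}

\begin{table}[ht]
\centering
\caption{Upper bounds for $d\geq3$, with subpolynomial factors omitted. A density of smoothness $\beta-1$ is matched with a generator of smoothness $\beta$.}\label{tab:related}
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Model & Loss & Rate\\ \hline\hline
\cite{NWB,Divol} & Density bounded below & $W_p$ & $n^{-\beta/(2\beta+d-2)}$\\
\cite{SBD} & Any generator, uniform latent & $W_1$ & $n^{-1/d}$\\
\cite{Chae} & Any generator, uniform latent & $W_1$ & $n^{-\beta/(2\beta+d)}$\\
\cite{SAL} & Any generator, torus latent & $W_1$ & $n^{-\beta/(2\beta+d-2)}$\\ \hline
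Theorem \ref{thm:holder} & Any generator, uniform latent & $W_p$, $p<p_*$ & $n^{-\beta/(2\beta+d-2)}$\\
Theorem \ref{thm:holder} & Any generator, Gaussian latent & $W_p$, $p<\infty$ & $n^{-\beta/(2\beta+d-2)}+n^{-1/p}$\\ \hline
\end{tabular}
\end{table}

\subsection{Example: A Generator That Moves Only the Tail}
The term $n^{-1/p}$ comes from the part of the latent space that the sample does not reach.

\begin{proposition}\label{prop:tail}
For all large $n$ we have $\mathcal R^\gamma_{n,p}\geq c\,\ell^{-\beta/2}n^{-1/p}$.
\end{proposition}
\begin{proof}
Choose $T$ with $\gamma(z_1>T)=1/(2n)$, so that $1\leq T\leq C\sqrt\ell$. Let $\eta$ be nondecreasing, zero on $(-\infty,0]$, equal to $t^\beta$ on $[0,1]$, smooth on $(0,\infty)$ and constant on $[2,\infty)$. Put $g_0=0$ and $g_1(z)=c_0\eta(z_1-T)e_1$, where $e_1$ is the first coordinate vector. Both belong to $\mathcal H_L^\beta$ for a small constant $c_0$.

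The usual Gaussian tail bounds give $\gamma(z_1>T+1/T)\geq c\,\gamma(z_1>T)$. Since $P_{g_0}$ is a point mass,
\[
\delta\equiv W_p(P_{g_0},P_{g_1})=\|g_1\|_{L^p(\gamma)}\geq cT^{-\beta}n^{-1/p}\,.
\]
The all-zero sample has probability $1$ under $g_0$ and at least $1/2$ under $g_1$. On that sample, the distances from any estimate to $P_{g_0}$ and $P_{g_1}$ sum to at least $\delta$. Hence one of the two risks is at least $\delta/4$.
\end{proof}

\section{Critics and the Halving Test}\label{sec:halving}
In this section $p\geq2$, and generators are $1$-Lipschitz maps $\mathcal Z\to\Omega$. Although $W_p$ is not an IPM, a single function can separate two $W_p$ balls. Its slope is controlled under every nearby law, including singular ones.

\begin{lemma}\label{lemma:critic}
Let $Q,Q'$ be probability measures on $\Omega$. There are a Lipschitz function $u:\Omega\to[0,2^p]$, the {\bf critic} of $(Q,Q')$, and a Borel function $R:\Omega\to[0,1]$ with the following properties for all $x,x'\in\Omega$ and all probability measures $P,P'$ on $\Omega$.
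\begin{enumerate}
\item Slope: $u(x')-u(x)\leq p2^p|x-x'|\,(R(x)+|x-x'|)^{p-1}$.
\item Energy: $E_P[R^p]\leq W_p^p(P,Q)+2W_p^p(P,Q')$.
\item Separation: $E_P[u]-E_{P'}[u]\geq W_p^p(Q,Q')-2^pW_p^p(P,Q)-2^pW_p^p(P',Q')$.
\end{enumerate}
\end{lemma}

By Parts 1 and 2, composing a critic with a generator gives a function on $\mathcal Z$ whose gradient is controlled in $L^q(\lambda)$. We can therefore measure the complexity of the critics in the latent space, where the geometry is fixed. The norm we use depends on $\lambda$.

\begin{definition}\label{def:theta}
An exponent $\theta$ is {\bf admissible} if either $\lambda=\gamma$ and $\theta=p$, or $\lambda=U$, $d\geq3$, $\theta\in[2,p]$ and $\theta>p\zeta$. We then define $s\in[q,2]$, a set $B$ and a seminorm by
\begin{align}\label{eq:s}
\frac2s=1+\frac{\theta-2}{p}\,,\qquad B\equiv\mathcal Z\cap[-\ell,\ell]^d\,,\qquad\|f\|_B\equiv\Big(\int_B|f|^sd\lambda\Big)^{1/s}\,.
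\end{align}
\end{definition}

\begin{lemma}\label{lemma:cover}
Let $\theta$ be admissible and $n\geq3$. Let $\mathcal F$ be the set of bounded Lipschitz $f:\mathcal Z\to\R$ with $E_\lambda[f]=0$ and $\|\nabla f\|_{L^q(\lambda)}\leq1$. Then $\|f\|_B\leq C$ on $\mathcal F$. For $1/(2n)\leq h\leq1$, the set $\mathcal F$ can be partitioned into at most $\exp(C\ell^{2d+1}h^{-d})$ sets of $\|\cdot\|_B$-diameter at most $h$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.

An informal calculation explains how they will be used. Suppose the candidates have $W_p$ diameter $w$ and $W_\infty$ diameter $r$. We need the means of their critics to within a small multiple of $w^p$. When $p>2$, the available moment bounds may be of order less than two, so sample means can be dominated by rare large values. We cut these values off on a set of mass $m$. Between two candidates, the discarded part changes only through displacements of length at most $r$. By Lemma \ref{lemma:critic}, its mean changes by about
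\[
r\,w^{p-1}m^{1/p}+r^pm\,.
\]
This is negligible once $m\ll(w/r)^p$. A smaller $r$ thus permits a lower cutoff, and the retained part becomes easier to estimate. Applying this to each link of a chain gives the next theorem, which is proved in Appendix \ref{app:halving}.

\begin{theorem}[Halving Test]\label{thm:halving}
Let $\theta$ be admissible, $C_0\equiv2d+2p+2$, and $n\geq n_0(d,p,\theta)$. Let $1/n\leq w\leq r\leq1$, $H\geq1$, and let $N\leq n$ be a positive integer. Let $\mathcal C$ be a set of generators, and assume the following:
\begin{enumerate}[(a)]
\item $\diam_p\mathcal C\leq w$ and $\diam_\infty\mathcal C\leq r$.
\item $\mathcal C$ is a union of at most $e^H$ sets, each with $\diam_p$ at most $w/16$.
\item $N(w/r)^p\geq\ell^{C_0}H$ and $N(w/r)^\theta\geq\ell^{C_0}r^{-2}H^\zeta$.
\end{enumerate}
Then there is a measurable rule, with finitely many possible outputs, that maps $2N$ points of $\Omega$ to a set $\mathcal C'\subset\mathcal C$ such that:
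\begin{enumerate}
\item For every input, $\diam_p\mathcal C'\leq w/2$.
\item If the points are i.i.d.\ from $P_g$ with $g\in\mathcal C$, then $g\in\mathcal C'$ with probability at least $1-n^{-2}$.
\end{enumerate}
\end{theorem}

\section{Multiscale Elimination and the Upper Bound}\label{sec:estimator}
Applying the halving test to the whole class at once would combine the entropy at the finest scale with the diameter at the coarsest. We instead begin inside small cells of $\mathcal G$. Once the survivors in each cell have nearly the same law, that cell counts as one hypothesis in the next comparison. In this way the number of hypotheses decreases as the radius $r$ grows.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Since $W_p\leq W_2$ for $p\leq2$, we may assume $p\geq2$. In Part 1 let $\theta=p$. In Part 2 choose an admissible $\theta<p_c$. This is possible because $p_c>2$ and $p\zeta<p_c$.

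\emph{Parameters.} Divide the sample into blocks of size $N=\lfloor n/\ell^2\rfloor$ and set
\[
M\equiv\frac{N}{A\ell^{C_0}}\,,\qquad \epsilon\equiv tM^{-1/\max\{\theta,p_c\}}\,,\qquad t\equiv\begin{cases}e,&\theta\neq p_c\,,\\ e^{\sqrt\ell},&\theta=p_c\,.\end{cases}
\]
If $M<1$ then the claimed bound exceeds $1$ for a suitable $C$, and there is nothing to prove. So assume $M\geq1$. Note that $\epsilon\geq1/n$.

\emph{Initial set.} In Part 1 let $\bar r=1$ and $\mathcal S=\mathcal G$. In Part 2 let $\bar r=M^{-1/d}$, and let $\mathcal S$ contain the generators whose laws are within $W_\infty$ distance $\bar r/2$ of the empirical law of the first block. In both cases $\diam_\infty\mathcal S\leq\bar r\leq1$. A $1$-Lipschitz map contracts $W_\infty$, so by (F5) the true generator lies in $\mathcal S$ with probability at least $1-n^{-2}$. If $\epsilon\geq\bar r$, we output any element of $\mathcal S$. Assume from now on that $\epsilon<\bar r$.

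\emph{Scales.} Define
\begin{align}\label{eq:scales}
r_0=\epsilon\,,\qquad r_{k+1}=\min\big\{\bar r,\ \epsilon\,(Mr_k^{p_c})^{1/\theta}\big\}\,,
\end{align}
and let $K$ be the first index with $r_K=\bar r$. Put $\alpha=p_c/\theta$. Until the value $\bar r$ is reached, the recursion takes one of three forms.
\begin{enumerate}
\item If $\alpha>1$ then $y_k=\log(M^{1/p_c}r_k)$ satisfies $y_0=1$ and $y_{k+1}=1+\alpha y_k$. Hence $K\leq C\log\ell$.
\item If $\alpha<1$ then $y_k=\log(1/r_k)$ satisfies $0\leq y_0\leq\ell$ and $y_{k+1}=\alpha y_k-1$. Hence $K\leq C\log\ell$.
\item If $\alpha=1$ then $r_{k+1}=e^{\sqrt\ell}r_k$. Hence $K\leq\sqrt\ell+1$.
\end{enumerate}
In each case the sequence is increasing. We claim that, for $k<K$,
\begin{align}\label{eq:scale_ineq}
(r_{k+1}/\epsilon)^\theta\leq Mr_k^{p_c}\,,\qquad(r_{k+1}/\epsilon)^p\leq Mr_k^{\kappa}\,.
\end{align}
The first inequality follows from \eqref{eq:scales}. In Part 1 it implies the second, since $\theta=p$, $r_k\leq1$ and $\kappa\leq p_c$. In Part 2 we have $Mr_k^{p_c}\geq1$, $p/\theta\leq1/\zeta$ and $r_k^2\leq M^{-2/d}$. Therefore
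\[
(r_{k+1}/\epsilon)^p\leq(Mr_k^{2+\kappa\zeta})^{1/\zeta}\leq(M^{\zeta}r_k^{\kappa\zeta})^{1/\zeta}=Mr_k^\kappa\,.
\]

\emph{Elimination.} For $k<K$, fix a partition $\Pi_k$ of $\mathcal G$ into at most $\exp(Ar_k^{-\kappa})$ cells of sup-norm diameter at most $r_k$. Let $\Pi_K=\{\mathcal G\}$. The partitions need not be nested. By \eqref{eq:sup} and the choice of the initial set,
\[
\diam_\infty(\mathcal S\cap\mathcal K)\leq r_k\qquad\text{for all }k\leq K\text{ and }\mathcal K\in\Pi_k\,.
\]
This remains true as $\mathcal S$ shrinks. We shrink it in stages so that, after stage $k$,
\begin{align}\label{eq:invariant}
\diam_p(\mathcal S\cap\mathcal K)\leq16^k\epsilon\qquad\text{for all }\mathcal K\in\Pi_k\,.
\end{align}
For $k=0$ this already holds.

Stage $k+1$ has one round for each $w=r_{k+1},r_{k+1}/2,r_{k+1}/4,\dots$ with $w\geq16^{k+1}\epsilon$. Each round takes two unused blocks. For every $\mathcal K\in\Pi_{k+1}$, it replaces $\mathcal C=\mathcal S\cap\mathcal K$ with the output of Theorem \ref{thm:halving}, applied with $r=r_{k+1}$ and $H=Ar_k^{-\kappa}$.

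We check the assumptions. Assumption (a) holds in the first round because $w=r$, and in later rounds by the conclusion of the preceding round. Assumption (b) follows from \eqref{eq:invariant}, by intersecting $\mathcal C$ with the cells of $\Pi_k$. For (c), we use $w\geq\epsilon$, $r\geq r_k$ and \eqref{eq:scale_ineq}:
\[
N(w/r)^p\geq\frac{N}{Mr_k^\kappa}=\ell^{C_0}H\,,\qquad
N(w/r)^\theta\geq\frac{N}{Mr_k^{p_c}}=\ell^{C_0}Ar_k^{-2-\kappa\zeta}\geq\ell^{C_0}r^{-2}H^\zeta\,.
\]
Thus \eqref{eq:invariant} holds for $k+1$ when the stage ends. It also holds if the stage has no rounds, since then $r_{k+1}<16^{k+1}\epsilon$.

\emph{Output.} The procedure uses at most $1+2K\log_2n\leq\ell^2$ blocks. The true generator belongs to exactly one cell in each round, and only the test for that cell can remove it. Conditionally on the earlier blocks, this happens with probability at most $n^{-2}$. It therefore survives throughout with probability at least $1-\ell^2n^{-2}\geq1-1/n$.

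Let $\widehat g$ be any element of the final set $\mathcal S$, or any element of $\mathcal G$ if $\mathcal S$ is empty. There are finitely many possible histories, so fixing one choice for each gives a measurable estimator. If the true generator $g$ survives, \eqref{eq:invariant} with $k=K$ gives
\[
W_p(P_{\widehat g},P_g)\leq16^K\epsilon\,.
\]
The bounds on $K$, together with $M\geq n/(2A\ell^{C_0+2})$, prove both parts.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have identified the minimax exponent for smooth generators with Gaussian input, in every Wasserstein distance of finite order. Degeneracy of the generator does not affect the exponent for $p\leq p_c$. Above $p_c$, the unobserved latent tail determines the rate.

Three questions remain open. For uniform input and $p\geq p_*$, our bounds do not determine the rate. We have not found the exact logarithmic factors, and the factor $\exp(C\sqrt{\log n})$ at the transition may be an artifact of losing a constant in each stage. Finally, our estimator uses knowledge of the class and is not computationally efficient. We do not know whether a practical training method attains the same rates.

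\appendix

\section{Properties of the Critics and the Latent Laws}\label{app:lemmas}
Here we prove the two lemmas from Section \ref{sec:halving}.

\begin{proof}[Proof of Lemma \ref{lemma:critic}]
Take $\varphi,\psi$ from (F1), and add a common constant so that $\min_\Omega\psi=0$. Define
\[
u(x)\equiv\min_{y\in\Omega}\{\psi(y)+2^p|x-y|^p\}\,.
\]
Then $u$ is Lipschitz and $0\leq u\leq2^p$. Let $R(x)$ be the distance from $x$ to the nearest minimizer $y_x$. A limit of minimizers at points $x_i\to x$ is a minimizer at $x$. Hence $R$ is lower semicontinuous, and so it is Borel.

Using $y_x$ as a competitor at $x'$ gives
\[
u(x')-u(x)\leq2^p\big((R(x)+|x-x'|)^p-R(x)^p\big)\,.
\]
Part 1 follows from the mean value theorem.

For any $z\in\Omega$ we have
\[
\psi(y_x)\geq\varphi(z)-|z-y_x|^p\geq\varphi(z)-2^{p-1}|z-x|^p-2^{p-1}R(x)^p\,.
\]
Since $u(x)=\psi(y_x)+2^pR(x)^p$, it follows that, for all $x,y,z\in\Omega$,
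\[
\varphi(z)-2^{p-1}|z-x|^p+2^{p-1}R(x)^p\leq u(x)\leq\psi(y)+2^p|x-y|^p\,.
\]
Integrate the left inequality against an optimal coupling of $P$ and $Q$, and the right one against an optimal coupling of $P'$ and $Q'$. Subtracting the results gives
\[
E_P[u]-E_{P'}[u]\geq W_p^p(Q,Q')+2^{p-1}E_P[R^p]-2^{p-1}W_p^p(P,Q)-2^pW_p^p(P',Q')\,.
\]
This implies Part 3. Taking $P'=P$ gives Part 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:cover}]
Suppose first that $\lambda=U$. The condition $\theta>p\zeta$ gives
\[
\frac1s=\frac12+\frac{\theta}{2p}-\frac1p>1-\frac1d-\frac1p=\frac1q-\frac1d\,.
\]
By (F3), $\mathcal F$ is bounded in $W^{1,q}$. Both claims now follow from (F4).

Next let $\lambda=\gamma$, so that $s=q$. The bound $\|f\|_B\leq C$ follows from (F3). Divide $B$ into $k\leq C(\ell^2/h)^d$ congruent cubes of side at most $ch/\ell$, where $c\leq1$. On each cube, the Gaussian density varies by a factor of at most $e^d$. Let $f_h$ equal the $\gamma$-average of $f$ on each cube. Summing the Poincar\'e inequalities for these cubes gives $\|f-f_h\|_B\leq h/4$ if $c$ is small enough.

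The functions $f_h$ lie in a ball of radius $C$ in a normed space of dimension $k$. By comparing volumes, this ball is covered by $(C/h)^k$ balls of radius $h/4$. Group the functions $f$ according to the first such ball that contains $f_h$. Each group has diameter at most $h$. Finally, $k\log(C/h)\leq C\ell^{2d+1}h^{-d}$ because $h\geq1/(2n)$.
\end{proof}

\section{Proof of the Halving Test}\label{app:halving}
We now prove Theorem \ref{thm:halving}. The first $N$ observations make the tails of all critics comparable under the surviving laws. One survivor can then be used to build a chain that works for all of them. The other $N$ observations estimate the truncated links of that chain. Constants in this appendix depend only on $d,p,\theta$.

\begin{proof}
We may assume that $\mathcal C$ is nonempty. Set
\begin{align}\label{eq:m}
m\equiv\Big(\frac{w}{r\ell^2}\Big)^p\,.
\end{align}
Assumption (c) gives $Nm\geq\ell^{2d+2}H$. In particular, $1/n\leq m\leq1$ and $H\leq n$. For large $n$ we also have $\lambda(B^c)\leq1/n\leq m$.

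\emph{Step 1: The critics.} Choose one representative from each nonempty set in assumption (b). Let $\mathcal U$ be the family of critics of all ordered pairs of their laws, so that $|\mathcal U|\leq e^{2H}$. Write $R_u$ for the displacement function of $u$. Part 2 of Lemma \ref{lemma:critic} and assumption (a) give
\begin{align}\label{eq:energy}
E_{P_g}[R_u^p]\leq3w^p\qquad\text{for all }u\in\mathcal U\,,\ g\in\mathcal C\,.
\end{align}
The function $u\circ g$ is bounded and Lipschitz. Since $g$ is $1$-Lipschitz, Part 1 of the same lemma gives $|\nabla(u\circ g)|\leq p2^p(R_u\circ g)^{p-1}$ at interior points of differentiability. Hence
\begin{align}\label{eq:sobolev}
\|\nabla(u\circ g)\|_{L^q(\lambda)}\leq Cw^{p-1}\qquad\text{for all }u\in\mathcal U\,,\ g\in\mathcal C\,.
\end{align}

\emph{Step 2: The first elimination.} Put $\xi=w^{p-1}/n\geq n^{-p}$. Let $\mathcal I$ be the family of sets
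\[
\{x\in\Omega:u(x)-u'(x)>t\}\,,\qquad u,u'\in\mathcal U\cup\{0\}\,,\quad t\in\xi\mathbb Z\,.
\]
Critics take values in $[0,2^p]$, so $\mathcal I$ is finite and $\log|\mathcal I|\leq C(H+\ell)$. Let $\widehat P_1$ be the empirical law of the first $N$ points, and define
\[
\mathcal C_1\equiv\Big\{g\in\mathcal C:|\widehat P_1(I)-P_g(I)|\leq\tfrac12(P_g(I)+m)\ \text{ for all }I\in\mathcal I\Big\}\,.
\]
We apply (F2) to indicators with $x=Nm/4$, and use $\sqrt{am/2}+m/4\leq(a+m)/2$ for $a\geq0$. It follows that a true generator in $\mathcal C$ fails to belong to $\mathcal C_1$ with probability at most
\[
2|\mathcal I|e^{-Nm/4}\leq n^{-2}/2\,.
\]

If $\mathcal C_1$ is empty, output the empty set. Otherwise fix $g_*\in\mathcal C_1$, as a function of the numbers $\widehat P_1(I)$, and write $P_*=P_{g_*}$. The definition of $\mathcal C_1$ implies
\begin{align}\label{eq:compare}
P_g(I)\leq2\widehat P_1(I)+m\leq3P_*(I)+2m\qquad\text{for all }g\in\mathcal C_1\,,\ I\in\mathcal I\,.
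\end{align}

\emph{Step 3: The chain.} Write $\bar u=u-E_{P_*}[u]$. Let $J\geq0$ be the least integer with $2^{Jd}\geq H$, so that $2^J\leq2H^{1/d}\leq2n$. By \eqref{eq:sobolev}, the functions $\bar u\circ g_*$ lie in $Cw^{p-1}\mathcal F$. For $0\leq j\leq J$, partition $\mathcal U$ using Lemma \ref{lemma:cover} with $h=2^{-j}$, and select one member of $\mathcal U$ from each nonempty class. Let $\pi_ju$ be the centered version of the member selected from the class of $u$. Selecting within $\mathcal U$ ensures that \eqref{eq:energy} applies along the whole chain. Also set $\pi_{-1}u=0$ and $\pi_{J+1}u=\bar u$. Then
\begin{align}\label{eq:chain}
\bar u=\sum_{j=0}^{J+1}(\pi_ju-\pi_{j-1}u)\,.
\end{align}

Let $\mathcal V_j=\{\pi_ju-\pi_{j-1}u:u\in\mathcal U\}$. By Lemma \ref{lemma:cover} and the triangle inequality, there is a constant $C_1\geq8$ such that
\begin{align}\label{eq:link}
\|v\circ g_*\|_B\leq b_j\equiv C_1w^{p-1}2^{-j}\qquad\text{for all }v\in\mathcal V_j\,,\ 0\leq j\leq J+1\,.
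\end{align}
Note that $b_j\geq2\xi$. The numbers $x_j\equiv\log|\mathcal V_j|+3\ell$ satisfy
\begin{align}\label{eq:xj}
x_j\leq2H+3\ell\leq Nm\,,\qquad x_j\leq C\ell^{2d+1}2^{jd}\,.
\end{align}
For $j\leq J$, the last bound follows by counting pairs of selected members. For $j=J+1$, it follows from $H\leq2^{Jd}$.

\emph{Step 4: Tails of the links.} Fix $v\in\mathcal V_j$, $g\in\mathcal C_1$ and $t\geq b_j$. Up to an additive constant, $v$ is a difference of two elements of $\mathcal U\cup\{0\}$. Since $\xi\leq t/2$, there are $I_+,I_-\in\mathcal I$ with
\[
\{v>t\}\subset I_+\subset\{v>t/2\}\,,\qquad\{-v>t\}\subset I_-\subset\{-v>t/2\}\,.
\]
We combine \eqref{eq:compare} with Markov's inequality for \eqref{eq:link}. Using $\lambda(B^c)\leq m$ and $s\leq2$, we obtain
\begin{align}\label{eq:tail}
P_g(|v|>t)\leq3P_*(|v|>t/2)+4m\leq12(b_j/t)^s+7m\,.
\end{align}

Let $\tau_j\equiv b_jm^{-1/s}$, and let $T_j$ be the projection of $\R$ onto $[-\tau_j,\tau_j]$. Because $s\leq2$, we have $t^2(b_j/t)^s\leq m\tau_j^2$ for $b_j\leq t\leq\tau_j$. Also $\log(\tau_j/b_j)\leq\ell$. Therefore \eqref{eq:tail} gives
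\begin{align}
P_g(|v|>\tau_j)&\leq19m\,,\label{eq:mass}\\
E_{P_g}[(T_jv)^2]&\leq b_j^2+\int_{b_j}^{\tau_j}2t\big(12(b_j/t)^s+7m\big)dt\leq32\,\ell m\tau_j^2\,.\label{eq:variance}
\end{align}

\emph{Step 5: The second elimination.} Put $\delta_j\equiv9\tau_j\sqrt{\ell mx_j/N}$. For $v\in\mathcal V_j$, let $a_{j,v}$ be the average of $T_jv$ over the last $N$ points, rounded to a nearest multiple of $\delta_j$. Output
\[
\mathcal C'\equiv\big\{g\in\mathcal C_1:|E_{P_g}[T_jv]-a_{j,v}|\leq2\delta_j\ \text{ for all }0\leq j\leq J+1\,,\ v\in\mathcal V_j\big\}\,.
\]
The numbers $\widehat P_1(I)$ and $a_{j,v}$ take finitely many values. Hence this rule is measurable and has finitely many outputs.

Condition on the first $N$ points, and suppose the true generator lies in $\mathcal C_1$. The families $\mathcal V_j$ are then fixed. By (F2), \eqref{eq:variance} and $x_j\leq Nm$, the unrounded average of $T_jv$ is within $\delta_j$ of its mean, except with probability $2e^{-x_j}$. Summing over $j$ and $v$ bounds the probability of elimination by $2(J+2)n^{-3}\leq n^{-2}/2$. Together with Step 2, this proves conclusion 2.

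The remaining steps are deterministic. Fix $g,g'\in\mathcal C'$ and write $\Delta[f]=E_{P_g}[f]-E_{P_{g'}}[f]$.

\emph{Step 6: The truncated parts.} For $v\in\mathcal V_j$ we have $|\Delta[T_jv]|\leq4\delta_j$. From \eqref{eq:s} and \eqref{eq:m},
\[
\tau_j\sqrt m=b_jm^{1/2-1/s}=b_j\big(r\ell^2/w\big)^{\theta/2-1}\,.
\]
Moreover, $\sum_{j=0}^{J+1}2^{j(d/2-1)}\leq C\ell H^{\zeta/2}$. Using \eqref{eq:xj} and then assumption (c), we find
\begin{align}\label{eq:noise}
\sum_{j=0}^{J+1}\delta_j\leq C\ell^{d+\theta}w^p\left(\frac{r^{-2}H^\zeta}{N(w/r)^\theta}\right)^{1/2}\leq C\ell^{d+p-C_0/2}w^p=\frac{Cw^p}{\ell}\,.
\end{align}

\emph{Step 7: The remainders.} By assumption (a), there is a coupling $X\sim P_g$, $X'\sim P_{g'}$ with $|X-X'|\leq r$ almost surely. Fix $v\in\mathcal V_j$. Apply Part 1 of Lemma \ref{lemma:critic}, in both directions, to the one or two critics $u$ that make up $v$. This gives
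\[
|v(X)-v(X')|\leq Cr\,(G+r^{p-1})\,,\qquad G\equiv\sum_u\big(R_u(X)^{p-1}+R_u(X')^{p-1}\big)\,.
\]
By \eqref{eq:energy}, $\|G\|_{L^q}\leq Cw^{p-1}$.

Let $F$ be the event that $|v(X)|>\tau_j$ or $|v(X')|>\tau_j$. By \eqref{eq:mass}, it has probability at most $38m$. The map $y\mapsto y-T_jy$ is $1$-Lipschitz and vanishes on $[-\tau_j,\tau_j]$. H\"older's inequality and \eqref{eq:m} therefore yield
\begin{align}\label{eq:bias}
|\Delta[v-T_jv]|\leq E\big[|v(X)-v(X')|1_F\big]\leq C\big(rw^{p-1}m^{1/p}+r^pm\big)\leq\frac{Cw^p}{\ell^2}\,.
\end{align}

\emph{Step 8: The diameter.} The sum \eqref{eq:chain} has at most $C\ell$ terms, and $\Delta$ vanishes on constants. Thus \eqref{eq:noise} and \eqref{eq:bias} imply that, for $n\geq n_0$,
\[
|\Delta[u]|\leq\frac{Cw^p}{\ell}\leq\frac12\Big(\frac w4\Big)^p\qquad\text{for all }u\in\mathcal U\,.
\]
Let $Q,Q'$ be laws of representatives from Step 1 with $W_p(P_g,Q)\leq w/16$ and $W_p(P_{g'},Q')\leq w/16$. Apply Part 3 of Lemma \ref{lemma:critic} to their critic. Since $p\geq2$,
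\[
W_p^p(Q,Q')\leq\frac12\Big(\frac w4\Big)^p+2^{p+1}\Big(\frac w{16}\Big)^p\leq\Big(\frac w4\Big)^p\,.
\]
Hence $W_p(P_g,P_{g'})\leq w/4+w/8\leq w/2$, which proves conclusion 1.
\end{proof}

\section{Proof of the Rates for H\"older Generators}\label{app:holder}
It remains to deduce Theorem \ref{thm:holder}. The upper bounds follow by truncating the latent variable. The lower bound $n^{-\beta/(2\beta+d-2)}$ is due to Chae \cite[Theorem 4.1]{Chae} in the compact setting. We include a short proof for our classes.

\begin{proof}[Proof of the upper bounds]
Let $\mathrm{pr}$ be the Euclidean projection of $\mathcal Z$ onto $B=\mathcal Z\cap[-\ell,\ell]^d$. Put $L_n=2L(1+\sqrt d\,\ell)$ and
\[
\mathcal G\equiv\{L_n^{-1}\,g\circ\mathrm{pr}:g\in\mathcal H_L^\beta\}\,.
\]
These maps are $1$-Lipschitz and take values in $\Omega$. After rescaling $B$ to the unit cube, their restrictions to $B$ have H\"older norm at most $C\ell^\beta$. Applying (F4) to each coordinate shows that $\mathcal G$ is $(C\ell^d,d/\beta)$-regular.

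Apply the estimator of Theorem \ref{thm:entropy} to the points $X_i/L_n$, and multiply its output by $L_n$. If some point $X_i/L_n$ lies outside $\Omega$, output the point mass at zero instead. For large $n$, Gaussian tail bounds give
\[
n\lambda(B^c)\leq\frac1n\,,\qquad W_p(P_g,P_{g\circ\mathrm{pr}})\leq L\Big(\int_{B^c}|z|^pd\lambda\Big)^{1/p}\leq\frac1n\,.
\]
Both quantities vanish when $\lambda=U$. Hence the sample agrees with a sample from $P_{g\circ\mathrm{pr}}$, except on an event of probability at most $1/n$. Outside an event of probability at most $2/n$, the error is therefore at most $1/n$ plus $L_n$ times the bound in Theorem \ref{thm:entropy}. On that event it is at most $C\ell$. Taking expectations proves both upper bounds.
\end{proof}

\begin{proof}[Proof of the lower bounds]
By Proposition \ref{prop:tail} and $W_p\geq W_1$, it suffices to prove $\mathcal R^\lambda_{n,1}\geq cn^{-1/p_c}$ for both latent laws.

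Fix a nonzero smooth $\phi\geq0$ supported in $[1/3,2/3]^d$. Fix also a smooth $\chi$, compactly supported in $(0,1)^d$, with $\chi(y)=y_1$ on $[1/4,3/4]^d$. For an integer $k\geq8$, put $\rho=1/k$ and divide $[0,1]^d$ into the cubes $z_i+\rho[0,1]^d$, $i=1,\dots,k^d$. For a small constant $c_1$ and $\omega\in\{0,1\}^{k^d}$, define
\[
a\equiv c_1\min\{\rho^{\beta-1},(n\rho^d)^{-1/2}\}\,,\qquad G_\omega(z)\equiv z+a\rho\sum_i\omega_i\,\phi\Big(\frac{z-z_i}{\rho}\Big)e_1\,.
\]
Let $P_\omega$ be the image of $U$ under $G_\omega$, so that $P_0=U$.

Since $a\rho\leq\rho^\beta$, the maps $G_\omega$ have uniformly bounded H\"older norms of order $\beta$. For small $c_1$, each is a diffeomorphism of every small cube onto itself, with Jacobian $1+O(a)$. Thus $P_\omega$ has density $1+O(a)$. Bounding the relative entropy by the $\chi^2$-divergence gives
\[
n\,\mathrm{KL}(P_\omega\|P_0)\leq Cna^2\leq Cc_1^2k^d\leq k^d/200\,.
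\]

The function $f(x)=\rho\sum_i(\omega_i-\omega_i')\chi((x-z_i)/\rho)$ is $C$-Lipschitz. For small $c_1$ we have $\chi(y+a\phi(y)e_1)-\chi(y)=a\phi(y)$ for all $y$. Consequently,
\[
E_{P_\omega}[f]-E_{P_{\omega'}}[f]=a\rho^{d+1}\Big(\int\phi\Big)\sum_i(\omega_i-\omega_i')^2\,.
\]
It follows that $W_1(P_\omega,P_{\omega'})\geq ca\rho$ whenever $\omega$ and $\omega'$ differ in at least $k^d/8$ coordinates. By (F6), the minimax $W_1$ risk over these laws is at least $ca\rho$. Taking $k=8$ gives $cn^{-1/2}$. Taking $k=\lceil n^{1/(2\beta+d-2)}\rceil$ gives $cn^{-\beta/(2\beta+d-2)}$.

Finally, regard $\R^d$ as a subspace of $\R^D$. For a small constant $c_2$, the maps $c_2G_\omega$ belong to $\mathcal H_L^\beta$ on the cube, which settles the case $\lambda=U$. Let $\Phi:\R^d\to(0,1)^d$ apply the standard normal distribution function to each coordinate. It sends $\gamma$ to $U$ and has bounded derivatives of every order. After decreasing $c_2$, the maps $c_2G_\omega\circ\Phi$ therefore belong to $\mathcal H_L^\beta$ on $\R^d$. They generate the same rescaled laws, which settles the case $\lambda=\gamma$.
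\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.

\bibitem{Birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.

\bibitem{BS} M. \v S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sbornik}, 2, 1967.

\bibitem{BGL} S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 80, 2001.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. \emph{Ann. Statist.}, 27, 1999.

\bibitem{Chae} M. Chae. Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890, 2022.

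\bibitem{Divol} V. Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields}, 183, 2022.

\bibitem{GTS} N. Garc\'ia Trillos and D. Slep\v cev. On the rate of convergence of empirical measures in $\infty$-transportation distance. \emph{Canad. J. Math.}, 67, 2015.

\bibitem{GAN} I. Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.

\bibitem{VAE} D. P. Kingma and M. Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.

\bibitem{NWB} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50, 2022. arXiv:1902.01778.

\bibitem{FM} \emph{Optimal rates for distribution learning with flow matching on compact domains}. arXiv:2612.24225, 2026.

\bibitem{Ossiander} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.}, 15, 1987.

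\bibitem{PMK} S. Park, K.-S. Moon and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem{SBD} N. Schreuder, V.-E. Brunel and A. Dalalyan. Statistical guarantees for generative models without domination. \emph{ALT}, 2021.

\bibitem{SY} P. W. Shor and J. E. Yukich. Minimax grid matching and empirical measures. \emph{Ann. Probab.}, 19, 1991.

\bibitem{SAL} A. St\'ephanovitch, E. Aamari and C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. \emph{Ann. Statist.}, 52, 2024. arXiv:2311.18613.

\bibitem{TY} R. Tang and Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.}, 51, 2023.

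\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Yatracos} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.

\end{thebibliography}
\end{document}
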